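# Importance sampling for quasi-Monte Carlo in high dimensions: an order-one barrier and how to pass it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized quasi-Monte Carlo estimation of $\mathbb E[h(W)]$, where $W$ is standard normal in $\mathbb R^d$ and the mixed derivatives of $h$, up to order $\alpha$ in each variable, grow at most like $e^{M|x|^2}$ with $0<M<1/2$. For fixed $d$, importance sampling (IS) is known to give a root mean squared error (RMSE) of $O(n^{-3/2+\varepsilon})$. We show that the usual componentwise IS cannot keep this gain uniformly in $d$. If each likelihood ratio has a monotone tail and $d\ge C_\varepsilon\log n$, then every point set scrambled in base 2 has RMSE at least $c_\varepsilon n^{-1-\varepsilon}$ on some bounded smooth function of one variable. We then construct an unbiased IS method, with weights in $[0,2]$, that samples the tails of all coordinates jointly. Given $1\le r<\alpha+1/2$, it attains RMSE $O(n^{-r})$ with scrambled Sobol' points, uniformly in $d$, if the derivative bounds decay like a sufficiently high power of the coordinate index. Finally, we consider integrands that depend on $k$ unknown coordinates, with $k$ fixed. Among all nonadaptive unbiased rules with nonnegative weights, the smallest error at confidence $3/4$ is $n^{-1+2M}\min\{1,d^k/n\}^{\alpha-1/2+2M}$, up to a factor $n^\varepsilon$.

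## 1. Introduction

Quasi-Monte Carlo (QMC) methods are useful in high dimensions because their error can be insensitive to variables that matter little to the integrand. Many such problems in finance and uncertainty quantification have the form $\mathbb E[h(W)]$ with $W\sim N(0,I_d)$. The standard randomized QMC (RQMC) estimator averages $h\circ\Phi^{-1}$ over points $y_1,\dots,y_n$, where the inverse normal distribution function acts on each component. If $h$ and its mixed derivatives grow like $e^{M|x|^2}$, Owen [16] gives the mean error $O(n^{-1+2M+\varepsilon})$.

Ouyang, Wang and He [14] asked whether importance sampling (IS) can accelerate this convergence. Let $\varphi$ be the normal density, and let $g_j$ be proposal densities with distribution functions $F_j$. They considered

$$\widehat I_n(h)=\frac1n\sum_{i=1}^n h(X_i)\prod_{j=1}^d\frac{\varphi(X_{ij})}{g_j(X_{ij})},\qquad X_{ij}=F_j^{-1}(y_{ij}),\tag{1.1}$$

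which we call *componentwise IS*. With $t$ proposals and scrambled nets, they obtained the root mean squared error (RMSE) $O(n^{-3/2+\varepsilon})$ for every $M<1/2$. The bound depends on $d$, and they noted that the rate may already be out of reach at $d=30$. Related results in fixed dimension include [5, 9, 11].

For equal-weight and importance-sampled QMC rules on $\mathbb R^d$, the dimension-independent rates known to us stop at order one. This is so for the lattice rules of Graham et al. [8]. It is also so for the boundary-damping IS of Pan, Ouyang and He [18, 19], a version of (1.1) designed to control the dependence on $d$. Faster dimension-independent rates are known for other kinds of quadrature, such as sparse grids [2] and multivariate decomposition methods [12], which use weights of both signs. This leaves open whether the acceleration found in [14] can survive in high dimensions.

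In this paper, we answer that question with three results.

1. Componentwise IS cannot pass order one when $d\ge C\log n$ (Theorem 4.3). This holds for every point set scrambled in base 2 if the likelihood ratios have a monotone tail, as they do for the proposals of [14, 18, 19]. For arbitrary proposals, it holds for most digital nets.
2. A different IS method attains every order $r<\alpha+1/2$ uniformly in $d$, under polynomial decay of the derivative bounds (Theorem 5.5 and Corollary 5.6). The case $\alpha=1$ uses only the derivatives assumed in [14].
3. For functions of $k$ unknown coordinates, we determine the best error at a fixed confidence level over all proposals and all nonadaptive sampling schemes, up to a factor $n^\varepsilon$ (Theorem 6.3). Acceleration begins at $n\approx d^k$, and beyond that point the new method is optimal up to this factor.

Several tools come from earlier work. Ho, Owen and Pan [10] select a mixture component with one net coordinate and oversample small components on dyadic intervals. Digit interlacing of scrambled nets is due to Dick [3]. Averaging over generating matrices is standard; see Pan [17] for dimension-independent bounds on the cube. Section 6 uses Bakhvalov's method of bumps with random signs [1]. The main new device is to pool many rare tail configurations into one stratum, in such a way that their locations are still described by dyadic boxes.

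Section 2 collects facts about scrambled points, and Section 3 defines the growth classes. Section 4 proves the barrier. Section 5 constructs and analyzes the new method. Section 6 treats general importance samplers, and Section 7 concludes.

## 2. Preliminaries

Write $1{:}d=\{1,\dots,d\}$. For $u\subseteq1{:}d$, the vector $x_u{:}0$ agrees with $x$ on $u$ and vanishes elsewhere. For a multi-index $\ell$, let $|\ell|=\sum_i\ell_i$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $\alpha,M,r,\varepsilon$, but never on $n$, $d$, $h$ or the densities $g_j$.

For $x\le0$ we have $\Phi(x)\le e^{-x^2/2}$ and $\Phi(x)\asymp\varphi(x)/(1+|x|)$. Also $(\Phi^{-1})^{(t)}(\Phi(x))$ is $\varphi(x)^{-t}$ times a polynomial of degree at most $t-1$. Hence, with $\bar p=\min(p,1-p)$ and $t\ge1$,

$$e^{M\Phi^{-1}(p)^2}\le\bar p^{-2M},\qquad|(\Phi^{-1})^{(t)}(p)|\le C_t\,\bar p^{-t}.\tag{2.1}$$

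Similarly, if $\delta\le\Phi(x)\le2\delta\le1/2$, then

$$|\Phi^{(t)}(x)|\le C_t\,\delta\,(\log1/\delta)^{t/2},\qquad e^{x^2/2}\ge c\,\delta^{-1}(\log1/\delta)^{-1/2}.\tag{2.2}$$

### 2.1. Scrambled points

We work on $[0,1)^{\mathbb N}$, ignoring null sets. A *dyadic box* is a set obtained by prescribing finitely many initial binary digits of finitely many coordinates. Scrambling always means Owen's nested uniform scrambling in base 2. It turns points $a_1,\dots,a_n$ into points $y_1,\dots,y_n$, each uniformly distributed.

The Walsh functions $\mathrm{wal}_{\boldsymbol k}$, indexed by finitely supported sequences $\boldsymbol k$ of nonnegative integers, form an orthonormal basis. The *level* $\ell(\boldsymbol k)$ lists the binary lengths of the entries, with length $0$ for the entry $0$. There are $N_\ell=\prod_{\ell_i>0}2^{\ell_i-1}$ indices of level $\ell$. Put

$$\sigma_\ell(f)^2=\sum_{\ell(\boldsymbol k)=\ell}\hat f(\boldsymbol k)^2,\qquad\rho_\ell(f)=\frac{\sigma_\ell(f)}{\sqrt{N_\ell}},\qquad S(\boldsymbol k)=\frac1n\sum_{i=1}^n\mathrm{wal}_{\boldsymbol k}(a_i).$$

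Let $\mathrm{RMSE}(f)$ be the RMSE of $n^{-1}\sum_if(y_i)$ over the scrambling, with the $a_i$ fixed. For any point set and any $f\in L^2$, Owen's variance formula [15], in the Walsh form of [4, Chapter 13], reads

$$\mathrm{RMSE}(f)^2=\sum_{\boldsymbol k\ne0}\rho_{\ell(\boldsymbol k)}(f)^2S(\boldsymbol k)^2.\tag{2.3}$$

It extends to infinitely many coordinates by continuity in $L^2$.

### 2.2. Digital nets

For a digital net with $n=2^m$ points and generating matrices $C_i\in\mathbb F_2^{\mathbb N\times m}$, the number $S(\boldsymbol k)$ is $1$ if $\sum_iC_i^{\top}\vec k_i=0$ and is $0$ otherwise. Here $\vec k_i$ is the digit vector of $k_i$. In the first case we call $\boldsymbol k$ *dual*.

In a *random net*, all matrix entries are independent fair bits. Each $\boldsymbol k\ne0$ is then dual with probability $1/n$, and these events are pairwise independent. The RMSE of a random net is understood conditionally on its matrices.

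For the Sobol' sequence, let $e_i$ be the degree of the polynomial of coordinate $i$, in the usual order of increasing degree. We use two standard facts [4, 20]. First, $2^{e_i}\le C_\varepsilon i^{1+\varepsilon}$. Second, the first $\ell_i$ rows of the matrices $C_i$, $i\in J$, together have rank at least $\min(|\ell|,m-t_J)$, where $J=\operatorname{supp}\ell$ and $t_J=\sum_{i\in J}(e_i-1)$.

Fix $r\ge1$. For a family $\mathcal F\subset L^2$, let $\bar\sigma_\ell=\sup_{f\in\mathcal F}\sigma_\ell(f)$ and

$$\Psi_{\theta,\beta}(\mathcal F)=\sum_\ell\Big(2^{(r-1/2)|\ell|}\,\bar\sigma_\ell\prod_{i\in\operatorname{supp}\ell}i^\beta\Big)^\theta.$$

**Lemma 2.1.** *(i) For a random net, $\sup_{f\in\mathcal F}\mathrm{RMSE}(f)^{1/r}$ is bounded by a random variable of mean at most $\Psi_{1/r,0}(\mathcal F)/n$.*

*(ii) For the first $n=2^m$ Sobol' points and $\beta>r$, we have $\sup_{f\in\mathcal F}\mathrm{RMSE}(f)\le Cn^{-r}\Psi_{1,\beta}(\mathcal F)$.*

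*Proof.* Since $1/(2r)\le1$, (2.3) bounds $\mathrm{RMSE}(f)^{1/r}$ by the sum of $(\bar\sigma_{\ell(\boldsymbol k)}^2/N_{\ell(\boldsymbol k)})^{1/(2r)}$ over nonzero dual $\boldsymbol k$. The mean of this sum is at most $n^{-1}\sum_\ell N_\ell^{1-1/(2r)}\bar\sigma_\ell^{1/r}$. This proves (i).

For (ii), let $\ell\ne0$ have support $J$. No index of level $\ell$ is dual unless $2^{|\ell|+t_J}>n$, and then at most $2^{|\ell|+t_J}/n$ are dual. The fraction of dual indices at this level is therefore at most

$$\frac{2^{|J|+t_J}}n\Big(\frac{2^{|\ell|+t_J}}n\Big)^{2r-1}\le n^{-2r}2^{(2r-1)|\ell|}\prod_{i\in J}2^{2re_i}.$$

For all but finitely many $i$ we have $2^{re_i}\le i^\beta$. Now apply (2.3) and bound the square root of a sum by the sum of the square roots. ∎

## 3. Growth conditions

Throughout, $\alpha\ge1$ is an integer and $0<M<1/2$. Let $B=(B_u)$ be nonnegative numbers indexed by the finite subsets of $\mathbb N$.

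**Definition 3.1.** The class $G_d^\alpha(M,B)$ consists of the functions $h:\mathbb R^d\to\mathbb R$ such that, for every $\nu\in\{0,\dots,\alpha\}^d$, the derivative $\partial^\nu h$ is continuous and

$$|\partial^\nu h(x_u{:}0)|\le B_u\,e^{M|x_u|^2},\qquad u=\operatorname{supp}\nu.$$

For $\alpha=1$ and constant $B_u$, this class contains the fast growth class of [14]. Letting $B_u$ vary expresses that some variables matter less than others. Our main example is

$$B_u=|u|!\prod_{j\in u}B_0\,j^{-a},\qquad a,B_0>0.\tag{3.1}$$

Consider an elliptic equation with diffusion coefficient $\exp(\sum_jx_j\xi_j)$, where $\|\xi_j\|_\infty=O(j^{-a})$ and $a>1$. By the derivative bound of [8], restated in [19, (3.6)], bounded linear functionals of its solution satisfy Definition 3.1 with (3.1), up to a constant factor. Here $\alpha=1$, and $M>0$ can be arbitrarily small.

**Lemma 3.2.** *Every $h\in G_d^\alpha(M,B)$ is a sum $\sum_{u\subseteq1:d}h_u(x_u)$ with $|\partial^\nu h_u(x_u)|\le C^{|u|}B_ue^{M|x_u|^2}$ for all $\nu\in\{0,\dots,\alpha\}^u$.*

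*Proof.* Let $h_u(x_u)=\int_0^{x_u}\partial^uh(t_u{:}0)\,dt_u$, where $\partial^u$ differentiates once in each variable of $u$. These functions sum to $h$ by the fundamental theorem of calculus. The function $\partial^\nu h_u$ is an integral, over the variables in $u\setminus\operatorname{supp}\nu$, of a derivative of $h$ whose multi-index has support $u$. It remains to use $|\int_0^xe^{Mt^2}dt|\le Ce^{Mx^2}$. ∎

## 4. Componentwise importance sampling

In this section the $g_j$ in (1.1) are positive densities, which may depend on $n$ and $d$.

**Definition 4.1.** Fix $x_0\ge0$. The proposals have *monotone tails* if, for each $j$, the ratio $\varphi/g_j$ is nondecreasing on $(-\infty,-x_0]$ or nonincreasing on $[x_0,\infty)$.

With $x_0=1$, this covers centered $t$ densities with any degrees of freedom and scale at least one. It also covers normal densities with any mean and variance at least one, and the boundary-damping proposals of [18, 19].

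For $f\in L^2(0,1)$, define

$$m_\ell(f)=2^\ell\int_0^{2^{-\ell}}f,\qquad D_\ell(f)=m_{\ell-1}(f)-m_\ell(f).$$

**Lemma 4.2.** *For $\ell\ge1$, we have $\sigma_\ell(f)^2\ge2^{1-\ell}D_\ell(f)^2$, and hence $\rho_\ell(f)\ge2^{-\ell}|D_\ell(f)|$. If $f$ is nondecreasing on $(0,2^{-\ell_0})$, then $2^{-\ell}D_\ell(f)$ is nonnegative and nonincreasing in $\ell>\ell_0$.*

*Proof.* The level $\ell$ part of $f$ is the difference between its averages over dyadic intervals of lengths $2^{-\ell}$ and $2^{1-\ell}$. It equals $\pm D_\ell$ on $(0,2^{1-\ell})$, which gives the first claim. Let $A_\ell$ be the average of $f$ over $[2^{-\ell},2^{1-\ell})$. For $\ell>\ell_0$, monotonicity gives $2D_\ell=A_\ell-m_\ell\ge A_{\ell+1}-m_\ell=D_{\ell+1}\ge0$. ∎

The idea of the next proof is that a coordinate causes trouble whether or not its tail is damped. Many damped coordinates together create a corner of volume about $1/n$ on which the weight varies. An undamped coordinate lets the integrand create such a corner.

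**Theorem 4.3.** *Let $0<\varepsilon<1/2$. There are $C_0,c>0$, depending only on $\varepsilon,\alpha,x_0$, with the following property. For $n\ge2$, $d\ge C_0\log n$ and any positive proposal densities, there is an integrand $h(x)=\psi(x_j)$, with $j\le C_0\log n$ and $|\psi^{(t)}|\le1$ for $0\le t\le\alpha$, for which (1.1) has RMSE at least*

$$c\,n^{-1-3\varepsilon}$$

*in each of these cases:*

*(I) for every scrambled set of $n$ points, if the proposals have monotone tails;*

*(II) with probability at least $1-n^{-\varepsilon}$ for a scrambled random net, without any condition on the tails.*

*Proof.* Put $w_j=(\varphi/g_j)\circ F_j^{-1}$, so that $\int_0^tw_j=\Phi(F_j^{-1}(t))$. Reflecting a coordinate leaves every $\sigma_\ell$ unchanged. In case (I) we may therefore assume that all the monotone tails are on the left.

If $\prod_j\|w_j\|_2^2\ge2n$, take $h=1$. The summands of (1.1) are nonnegative, so its second moment is at least $n^{-1}\prod_j\|w_j\|_2^2\ge2$, and its RMSE is at least $1$. Assume from now on that the product is less than $2n$.

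*Step 1: choice of coordinates.* Let $\ell_j$ be the least $\ell\ge1$ with $|D_\ell(w_j)|\ge1/(4\ell^2)$, or $\infty$ if there is none. Since $m_0(w_j)=1$ and $\pi^2/24<1/2$,

$$1/2<m_\ell(w_j)<3/2\qquad(\ell<\ell_j).\tag{4.1}$$

Choose $\ell_0\ge1$ with $2^{1-\ell_0}\le\Phi(-x_0)$. Choose $L>\ell_0+4$ such that $2^{\ell_0+2}\ell^2\le2^{\varepsilon(\ell-\ell_0)}$ for all $\ell\ge L$. If $\ell_j<L$, Lemma 4.2 gives $\|w_j\|_2^2\ge1+2^{-L}/(16L^4)$. Thus at most $C\log n$ indices have $\ell_j<L$.

Let $T=\lceil(1+\varepsilon)\log_2n\rceil+4$. For large $C_0$, at least $T+1$ indices $j\le C_0\log n$ have $\ell_j\ge L$. Add their values $\ell_j-\ell_0$ in order, and let $j_*$ be the first index at which the sum exceeds $T$. Let $u$ be the set of indices added before $j_*$, and put $T'=\sum_{j\in u}(\ell_j-\ell_0)\le T$. Then $p=\ell_0+\max(0,T-T'-4)$ satisfies $p+4<\ell_{j_*}$.

*Step 2: choice of integrand.* Fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. Let $\psi(x)=\chi(2^p\Phi(x))$ and $h(x)=\psi(x_{j_*})$. The integrand on the cube is $f=\prod_jf_j$, where $f_j=w_j$ for $j\ne j_*$ and $f_{j_*}=w_{j_*}\cdot\psi\circ F_{j_*}^{-1}$. We have

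$$\int_0^tf_{j_*}=\int_0^{\Phi(F_{j_*}^{-1}(t))}\chi(2^ps)\,ds.$$

By (4.1), it follows that $m_p(f_{j_*})\ge1/4$ and $m_{p+4}(f_{j_*})=0$. Hence $D_\lambda(f_{j_*})\ge1/16$ for some $\lambda\in\{p+1,\dots,p+4\}$. Also $\int_0^1f_{j_*}\ge1/2$.

Define a level $\boldsymbol\lambda$ by $\lambda_{j_*}=\lambda$, $\lambda_j=\ell_j$ for $j\in u$, and $\lambda_j=0$ otherwise. Let

$$H=\{\boldsymbol k:\ k_j<2^{\lambda_j}\text{ and }2^{\ell_0}\text{ divides }k_j\text{ for all }j\}.$$

Then $\log_2|H|=T'+\lambda-\ell_0\in[T-3,T+4]$, so $2n^{1+\varepsilon}\le|H|\le Cn^{1+\varepsilon}$. Since $\rho_\ell(f)=\prod_j\rho_{\ell_j}(f_j)$ for every level, Lemma 4.2 gives

$$\rho_{\boldsymbol\lambda}(f)\ge\rho:=2^{-\lambda-4}\prod_{j\in u}\frac{2^{-\lambda_j}}{4\lambda_j^2}\ge c|H|^{-1-\varepsilon}\ge c\,n^{-(1+\varepsilon)^2}.$$

*Step 3: the variance.* Consider case (I). For $j\in u\cup\{j_*\}$, (4.1) gives $F_j^{-1}(2^{-\ell_0})\le-x_0$, so $f_j$ is nondecreasing on $(0,2^{-\ell_0})$. A nonzero entry $k_j$ of $\boldsymbol k\in H$ has length in $(\ell_0,\lambda_j]$. Lemma 4.2 for these entries, and the means of the $f_j$ for the zero entries, give $\rho_{\ell(\boldsymbol k)}(f)\ge\rho$ for all $\boldsymbol k\in H$.

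The set $H$ is a group under digitwise addition. Hence $\sum_{\boldsymbol k\in H}\mathrm{wal}_{\boldsymbol k}(a_i)\mathrm{wal}_{\boldsymbol k}(a_{i'})$ is $0$ or $|H|$, and it is $|H|$ for $i=i'$. Therefore

$$\sum_{\boldsymbol k\in H\setminus\{0\}}S(\boldsymbol k)^2\ge|H|/n-1\ge1,$$

and (2.3) gives $\mathrm{RMSE}(f)\ge\rho$.

In case (II), there are $N_{\boldsymbol\lambda}\ge|H|$ indices of level $\boldsymbol\lambda$. By pairwise independence and Chebyshev's inequality, one of them is dual with probability at least $1-n/|H|\ge1-n^{-\varepsilon}$. Then again $\mathrm{RMSE}(f)\ge\rho$.

Finally, (2.2) bounds the derivatives of $\psi$ up to order $\alpha$ by $C(\log n)^{\alpha/2}$. Divide $\psi$ by this number and use $(1+\varepsilon)^2<1+5\varepsilon/2$. ∎

**Remark 4.4.** After multiplication by $\min(B_\varnothing,B_{\{j\}})$, the integrand of Theorem 4.3 lies in $G_d^\alpha(M,B)$. Under (3.1), this costs only a power of $\log n$. Thus, however large $a$ and $\alpha$ are, componentwise IS with monotone tails and scrambled points has no dimension-independent RMSE rate $n^{-r}$ with $r>1$ on this class.

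## 5. Pooled-tail importance sampling

We now decide jointly which coordinates lie in their far tails. The weight will depend on a single coordinate of the cube.

### 5.1. The construction

Fix $\gamma>1$. Put $b(j)=\lfloor\log_2j\rfloor$ and

$$q_j=q\,2^{-\gamma b(j)},\qquad q^{-1}=18\max_{b\ge0}(b+1)^42^{-(\gamma-1)b}.$$

For $s\in\{0,1,2,\dots\}$ and $0<z<1/2$, define

$$\tau_{j,s}(z)=\begin{cases}z+q_j/4,&z<1/4,\\ 1/2-(1-q_j)(1/2-z),&z\ge1/4,\ s=0,\\ q_j2^{-s}z,&z\ge1/4,\ s\ge1,\end{cases}$$

and set $\tau_{j,s}(1-z)=1-\tau_{j,s}(z)$.

Let the *depths* $s_j$ be independent, with $\mathbb P(s_j=0)=1-q_j$ and $\mathbb P(s_j=s)=q_j2^{-s}$ for $s\ge1$. The images of the affine pieces above partition $(0,1)$, and the slope of each piece equals the probability that it is used. So, if the $z_j$ are independent uniform variables, independent of the depths, then

$$X_j=\Phi^{-1}(\tau_{j,s_j}(z_j))\tag{5.1}$$

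are independent standard normal variables.

Since $\sum_jq_j<\infty$, only finitely many depths are nonzero, say at $j_1<\dots<j_K$. The *word* of $j$ is its binary expansion without the leading $1$, and it has length $b(j)$. Put $b_\kappa=b(j_\kappa)$ and $s_{(\kappa)}=s_{j_\kappa}$. If $\kappa\ge2$ and $b_\kappa=b_{\kappa-1}$, let $t_\kappa$ be the first position at which the words of $j_{\kappa-1}$ and $j_\kappa$ differ. Otherwise let $t_\kappa=0$. The *label* of the depth sequence is

$$\omega=\big((b_\kappa,t_\kappa,s_{(\kappa)})\big)_{\kappa=1}^K.$$

All depth sequences with the same label are equally likely. There are at most $\prod_\kappa2^{b_\kappa}$ of them, so the label has probability

$$p_\omega\le\prod_{\kappa=1}^Kq\,2^{-(\gamma-1)b_\kappa-s_{(\kappa)}}.\tag{5.2}$$

**Lemma 5.1.** *For each label with $p_\omega>0$, a uniformly chosen depth sequence with that label can be generated from independent uniform variables $v_1,\dots,v_K$. This can be done so that every event $\{j_\kappa=j\}$ is empty or a dyadic box of volume at least $1/j$.*

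*Proof.* For each position $t\ge1$, split $\{\kappa:b_\kappa\ge t\}$ into *runs* of consecutive indices, joining $\kappa-1$ and $\kappa$ when $t_\kappa>t$. Words of lengths $b_\kappa$ give an increasing sequence with the prescribed label exactly when two conditions hold for every $t$:

- the $t$-th digit is constant on each run;
- whenever $t_\kappa=t$, this digit is $0$ at $\kappa-1$ and $1$ at $\kappa$.

Call a run *free* if the second condition does not prescribe its digit. The sequences with label $\omega$ correspond bijectively to the choices of digits for the free runs.

List the free runs whose first index is $\kappa$ in order of increasing position, and give them the successive digits of $v_\kappa$. This produces the uniform distribution. Runs with the same first index shrink as the position increases, so those containing a given index form an initial part of the list. A nonempty event $\{j_\kappa=j\}$ prescribes exactly the digits of the free runs containing $\kappa$, and there are at most $b(j)$ of these. It is therefore a dyadic box of volume at least $2^{-b(j)}\ge1/j$. ∎

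Next we assign a dyadic interval to each label. Elias' prefix code [6] represents an integer $N\ge1$ by $2\lfloor\log_2N\rfloor+1$ bits. Encode each triple of $\omega$ by a $1$ followed by the codes of $b_\kappa+1$, $t_\kappa+1$ and $s_{(\kappa)}$, and end the whole string with a $0$. Let $J_\omega$ be the interval of numbers whose expansion starts with this string. These intervals are disjoint, and their lengths satisfy

$$\pi_\omega\ge\frac12\prod_{\kappa=1}^K\frac1{16(b_\kappa+1)^4s_{(\kappa)}^2}.\tag{5.3}$$

**Definition 5.2.** Split $y\in[0,1)^{\mathbb N}$ into its first coordinate $v_0$ and consecutive blocks of $\alpha+1$ coordinates. The first coordinate of block $j$ is $v_j$. The other $\alpha$ are interlaced into $z_j$: digit $t$ of the $p$-th of them becomes digit $\alpha(t-1)+p$ of $z_j$.

If $v_0\in J_\omega$ for a label with $p_\omega>0$, generate the depths by Lemma 5.1, define $X(y)$ by (5.1), and put $w(y)=p_\omega/\pi_\omega$. Otherwise put $w(y)=0$ and $X(y)=0$. The *pooled-tail estimator* is

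$$\frac1n\sum_{i=1}^nf_h(y_i),\qquad f_h(y)=w(y)\,h(X_1(y),\dots,X_d(y)).\tag{5.4}$$

Conditioning on the label shows that $\int f_h=\mathbb E[h(W)]$ for every nonnegative or integrable $h$. Thus (5.4) is unbiased. By (5.2), (5.3), the inequality $s^22^{-s}\le9/8$ and the choice of $q$,

$$0\le w\le2.$$

In particular, $\int f_h^2\le2\,\mathbb E[h(W)^2]$. Each evaluation uses finitely many coordinates of $y$. The maps $w$ and $X$ depend only on $\alpha$ and $\gamma$.

### 5.2. Error analysis

Fix $1\le r<\alpha+1/2$ and $0<\theta\le1$, and write

$$\mu=r-1+2M>0.$$

An *atom* is a function $F(y)=\mathbf 1_Q(y)G(z_u)$ of the following kind. The dyadic box $Q$ is the product of a dyadic box in $(v_0,\dots,v_K)$ and conditions $z_j\in I_j$, $j\in u$, where the $I_j$ are dyadic intervals. On $\prod_jI_j$, the function $G$ has continuous derivatives satisfying

$$|\partial^\nu G|\le A\prod_{j\in u}|I_j|^{-\nu_j},\qquad\nu\in\{0,\dots,\alpha\}^u.$$

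We call $A$ the *amplitude* and $V=\operatorname{vol}(Q)$ the *volume*. Let $J$ be the set of the $K+1+\alpha|u|$ coordinates of $y$ involved.

**Lemma 5.3.** *An atom has $\sigma_\ell(F)=0$ unless $\operatorname{supp}\ell\subseteq J$. Moreover, $\sigma_\ell(F)\le\tilde\sigma_\ell$ for numbers $\tilde\sigma_\ell$ that depend only on $Q$, $J$ and $A$, and satisfy*

$$\sum_{\operatorname{supp}\ell\subseteq J}\big(2^{(r-1/2)|\ell|}\tilde\sigma_\ell\big)^\theta\le C^{|J|}(AV^{1-r})^\theta.$$

*Proof.* The first claim is clear. Let $Q$ prescribe the first $\lambda_i$ digits of coordinate $i$, so that $V=2^{-\sum_i\lambda_i}$. For each $i$ with $\ell_i>\lambda_i$, let $R_i$ flip digit $\ell_i$ of coordinate $i$. This map preserves $Q$ and changes the sign of every Walsh function of level $\ell$. Hence

$$\sigma_\ell(F)\le\Big\|\prod_{i:\,\ell_i>\lambda_i}\tfrac12(\mathrm{Id}-R_i)F\Big\|_2.$$

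The right side vanishes if one of these coordinates is among $v_0,\dots,v_K$. Otherwise it is the norm of a mixed finite difference of $G$, of order at most $\alpha$ in each $z_j$.

Suppose that coordinate $i$ is the $p$-th one interlaced into $z_j$. Its digit $\lambda_i+1$ is not prescribed, so $2^{-\alpha\lambda_i-p}\le|I_j|$. Thus $R_i$ moves $z_j$ by $2^{-\alpha(\ell_i-1)-p}\le|I_j|\,2^{-\alpha(\ell_i-\lambda_i-1)}$. The derivative bounds give

$$\sigma_\ell(F)\le\tilde\sigma_\ell:=C^{|J|}AV^{1/2}\prod_{i\in J}2^{-\alpha(\ell_i-\lambda_i)_+}.$$

Since $0<r-1/2<\alpha$, we have $\sum_{l\ge0}2^{\theta((r-1/2)l-\alpha(l-\lambda_i)_+)}\le C2^{\theta(r-1/2)\lambda_i}$. Multiplying over $i\in J$ completes the proof. ∎

**Lemma 5.4.** *Let $\mathcal F=\{f_h:h\in G_d^\alpha(M,B),\ d\ge1\}$. Then $\mathcal F\subset L^2$, and for $0\le\beta<\gamma-1$,*

$$\Psi_{\theta,\beta}(\mathcal F)\le C\sum_u\Big(B_u\prod_{j\in u}Cj^{\alpha\beta+\gamma\mu}\Big)^\theta.$$

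*The sum is over all finite $u\subset\mathbb N$, and $C$ does not depend on $B$.*

*Proof.* By Lemma 3.2, $f_h$ is the sum over $\omega$ and $u$ of the functions $(p_\omega/\pi_\omega)\mathbf 1_{J_\omega}(v_0)h_u(X_u)$. Fix $\omega$ and $u$.

*Step 1: decomposition into atoms.* Let $L_j=\lceil\log_2(1/q_j)\rceil$. Partition $[0,1/4)$ into $[0,2^{-L_j})$ and the intervals $[2^{-t-1},2^{-t})$ with $2\le t<L_j$. Add their mirror images and the two *central* intervals $[1/4,1/2)$ and $[1/2,3/4)$.

Write $X_{j,s}=\Phi^{-1}(\tau_{j,s}(z_j))$. The depth matters only on the central intervals, so for any function $g$,

$$g(X_j)=\sum_I\mathbf 1_I(z_j)g(X_{j,0})+\sum_{I\text{ central}}\ \sum_{\kappa=1}^K\mathbf 1_I(z_j)\mathbf 1_{\{j_\kappa=j\}}\big(g(X_{j,s_{(\kappa)}})-g(X_{j,0})\big).\tag{5.5}$$

Apply this identity to each variable of $h_u$ and expand the differences.

In each resulting term, the relevant map $\tau_{j,s}$ is affine on $I$. Let $\delta_j$ be the distance of its image from $\{0,1\}$. Then $\delta_j\ge|I|/4$ if $s=0$, and $\delta_j=q_j2^{-s}/4$ if $s\ge1$. In both cases the image has length at most $4\delta_j$. By (2.1),

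$$e^{MX_{j,s}^2}\le\delta_j^{-2M},\qquad|\partial_{z_j}^tX_{j,s}|\le C|I|^{-t}\quad(1\le t\le\alpha).$$

By the chain rule and Lemmas 3.2 and 5.1, every nonzero term is an atom of amplitude $(p_\omega/\pi_\omega)B_u\prod_{j\in u}C\delta_j^{-2M}$. Its box and amplitude do not depend on $h$ or $d$.

*Step 2: summation for fixed $\omega$ and $u$.* A nonempty intersection of dyadic boxes is a dyadic box whose volume is at least the product of their volumes. Since $r\ge1$, we may bound $AV^{1-r}$ factor by factor. The label contributes $p_\omega\pi_\omega^{-r}$.

A term from the first sum in (5.5) contributes at most $C|I|^{-\mu}$. The $\theta$-th powers of these numbers form geometric sums with total at most $Cq_j^{-\theta\mu}$.

For each $\kappa$, the second sum has four terms. Since $j\le1/q_j$, each contributes at most

$$Cj^{r-1}(q_j2^{-s_{(\kappa)}})^{-2M}\le Cq_j^{-\mu}2^{2Ms_{(\kappa)}}.$$

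Because $j_1<\dots<j_K$, a nonzero term matches a subset of $u$ with a subset of $1{:}K$ in increasing order. There are at most $2^{|u|+K}$ such matchings, and each uses any $\kappa$ at most once.

Finally, $q_j^{-1}\le Cj^\gamma$ and $\kappa\le j_\kappa<2^{b_\kappa+1}$. The latter gives

$$\prod_{i\in J}i^\beta\le\prod_{j\in u}Cj^{\alpha\beta}\prod_\kappa C2^{\beta b_\kappa}.$$

Using (5.2) and (5.3), we obtain

$$\sum_{\text{atoms}}C^{|J|}\Big(AV^{1-r}\prod_{i\in J}i^\beta\Big)^\theta\le C\Big(B_u\prod_{j\in u}Cj^{\alpha\beta+\gamma\mu}\Big)^\theta\prod_{\kappa=1}^K\zeta(b_\kappa,s_{(\kappa)}),$$

where

$$\zeta(b,s)=C\big((b+1)^{4r}s^{2r}2^{-(\gamma-1-\beta)b-(1-2M)s}\big)^\theta.$$

*Step 3: summation over labels.* Put $\zeta_b=(b+1)\sum_{s\ge1}\zeta(b,s)$. Since $M<1/2$ and $\beta<\gamma-1$, we have $\sum_b\zeta_b<\infty$. A label has at most $2^b$ entries with $b_\kappa=b$, and each has at most $b+1$ choices of $t_\kappa$. Therefore

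$$\sum_\omega\prod_\kappa\zeta(b_\kappa,s_{(\kappa)})\le\prod_{b\ge0}\sum_{t=0}^{2^b}\zeta_b^t<\infty,$$

because every factor is finite and all but finitely many are at most $1+2\zeta_b$.

An atom has $L^2$ norm at most $AV^{1/2}\le AV^{1-r}$. For finite $d$, the case $\theta=1$ thus shows that the atoms of $f_h$ are summable in $L^2$. The claim now follows from Lemma 5.3 and the subadditivity of $\sigma_\ell$ and of $t\mapsto t^\theta$. ∎

Combining this estimate with Lemma 2.1 gives the main upper bound.

**Theorem 5.5.** *Let $1\le r<\alpha+1/2$, $\mu=r-1+2M$ and $n=2^m$. Let $E_n$ be the supremum of the RMSE of (5.4) over all $d\ge1$ and all $h\in G_d^\alpha(M,B)$.*

*(I) Let $\gamma>1$ and $0<\eta<1$. For a scrambled random net, with probability at least $1-\eta$ over the matrices,*

$$E_n\le\frac C{(\eta n)^r}\bigg(\sum_u\Big(B_u\prod_{j\in u}Cj^{\gamma\mu}\Big)^{1/r}\bigg)^r.$$

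*(II) Let $r<\beta<\gamma-1$. For the first $n$ scrambled Sobol' points,*

$$E_n\le\frac C{n^r}\sum_uB_u\prod_{j\in u}Cj^{\alpha\beta+\gamma\mu}.$$

*Proof.* For (I), use Lemma 5.4 with $\theta=1/r$ and $\beta=0$, Lemma 2.1(i) and Markov's inequality. For (II), use Lemma 5.4 with $\theta=1$ and Lemma 2.1(ii). ∎

**Corollary 5.6.** *Assume (3.1), and let $1\le r<\alpha+1/2$. For a suitable $\gamma$, we have $E_n=O(n^{-r})$ in each of these cases:*

*(I) for a random net, with any fixed probability less than one, if $a>2r-1+2M$;*

*(II) for Sobol' points, if $a>1+\alpha r+(r+1)(r-1+2M)$.*

*Proof.* Take $\gamma$ close to $1$ in (I). Take $\beta$ close to $r$ and $\gamma$ close to $r+1$ in (II). Both series in Theorem 5.5 are then bounded by $\sum_u|u|!\prod_{j\in u}Cj^{-1-2\delta}$ for some $\delta>0$. Since $|u|!\le\prod_{j\in u}j$, this sum is at most

$$\sum_{t\ge0}(t!)^{-\delta}\Big(C\sum_jj^{-1-\delta}\Big)^t<\infty.\qquad∎$$

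**Remark 5.7.** For $\alpha=1$, the rate $O(n^{-3/2+\varepsilon})$ of [14] holds uniformly in $d$ for most digital nets if $a\ge2+2M$, and for Sobol' points if $a\ge15/4+5M$. For the lognormal problem of Section 3, part (I) gives every order below $\min\{3/2,(a+1)/2\}$. This exceeds one for all $a>1$, whereas the bounds in [8, 19] have orders below one.

## 6. The limits of importance sampling

In Theorem 5.5(I), coordinate $j$ costs a factor of nearly $j^{r-1+2M}$. We now show that a cost of this size is inherent in importance sampling.

**Definition 6.1.** An *importance sampler* on $\mathbb R^d$ is a rule $\mathcal Q(h)=\sum_{i=1}^nw_ih(X_i)$ with random nodes and random weights $w_i\ge0$, such that $\mathbb E[\mathcal Q(h)]=\mathbb E[h(W)]$ for every measurable $h\ge0$. The joint law of the nodes and weights is arbitrary, but does not depend on $h$.

This includes plain RQMC, (1.1), (5.4), and all transport maps and mixture proposals with exact likelihood ratios.

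Fix $k\ge1$. For $d\ge k$, let $\mathcal H_{d,k}$ consist of the functions that depend only on $x_u$, for some $u\subseteq1{:}d$ of size $k$, and have continuous derivatives with $|\partial^\nu h(x)|\le e^{M|x_u|^2}$ for all $\nu\in\{0,\dots,\alpha\}^d$. Let $e(n,d,k)$ be the infimum of the numbers $t$ for which some $n$-point importance sampler satisfies

$$\mathbb P\big(|\mathcal Q(h)-\mathbb E[h(W)]|\le t\big)\ge3/4\qquad\text{for every }h\in\mathcal H_{d,k}.$$

Finally, put

$$R(n,d,k)=n^{-1+2M}\min\{1,d^k/n\}^{\alpha-1/2+2M}.$$

**Lemma 6.2.** *For $n\ge2$, $d\ge k$ and every $n$-point importance sampler, there is an $h\in\mathcal H_{d,k}$ whose error exceeds $c(\log n)^{-\alpha k}R(n,d,k)$ with probability at least $3/4$.*

*Proof.* Put $\Delta=\min(n,d^k)$, $d'=\max(k,\lfloor\Delta^{1/k}\rfloor)\le d$ and $\delta=1/(320d')$. For $u\subseteq1{:}d'$ of size $k$, let

$$E_u=\{x:\ \Phi(x_j)\le2\delta\text{ for }j\in u,\ \ \Phi(x_j)>2\delta\text{ for }j\in1{:}d'\setminus u\}.$$

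These sets are disjoint. Fix a $u$ for which the expected number of nodes in $E_u$ is at most $n/\binom{d'}k$, and let

$$L=\Big\lceil6400\max\Big\{1,\,n\Big/\tbinom{d'}k\Big\}\Big\rceil.$$

Then $L\asymp n/\Delta$ and $\delta^k\asymp1/\Delta$.

Take a smooth $\chi\ge0$ with support in $(0,1)$ and integral $1$. Choose $j_0\in u$. For $0\le l<L$, define

$$\psi_l(x)=\chi\big(L(\Phi(x_{j_0})/\delta-1)-l\big)\prod_{j\in u\setminus\{j_0\}}\chi\big(\Phi(x_j)/\delta-1\big).$$

These functions have disjoint supports and the common mean $\mu_0=\delta^k/L$.

Let $Z=\mathcal Q(\mathbf 1_{E_u^c}\sum_l\psi_l)\ge0$. Unbiasedness and the independence of the coordinates of $W$ give $\mathbb E[Z]\le2\delta d'L\mu_0=L\mu_0/160$. By Markov's inequality, with probability at least $0.9$ we have both $Z\le L\mu_0/8$ and at most $L/2$ nodes in $E_u$.

On this event, at least $L/2$ of the $\psi_l$ vanish at every node in $E_u$. Their estimates are nonnegative and sum to at most $Z$, so at most $L/4$ of these estimates exceed $\mu_0/2$. Thus

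$$|\mathcal Q(\psi_l)-\mu_0|\ge\mu_0/2\quad\text{for at least }L/4\text{ indices }l.\tag{6.1}$$

Let $\xi_l$ be independent random signs, independent of the sampler. We use the inequality of Erdős [7]: if $N$ of the real numbers $c_l$ have modulus at least $t$, then $\sum_l\xi_lc_l$ lies in a given open interval of length $2t$ with probability at most $N^{-1/2}$.

The interval $[-\mu_0\sqrt L/80,\ \mu_0\sqrt L/80]$ is covered by at most $\sqrt L/40+1$ open intervals of length $\mu_0$. Given (6.1), the error for $\sum_l\xi_l\psi_l$ therefore lies in it with probability at most $(\sqrt L/40+1)\cdot2/\sqrt L<0.1$. By Fubini's theorem, there is a fixed choice of signs for which the absolute error exceeds $\delta^k/(80\sqrt L)$ with probability at least $0.81$.

By (2.2), the derivatives of this sum are bounded by $CL^\alpha(\log1/\delta)^{\alpha k/2}$. On its support, $e^{M|x_u|^2}\ge c\,\delta^{-2Mk}(\log1/\delta)^{-Mk}$. Since $M<\alpha/2$,

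$$h=c\,\delta^{-2Mk}L^{-\alpha}(\log1/\delta)^{-\alpha k}\sum_l\xi_l\psi_l$$

belongs to $\mathcal H_{d,k}$ for small $c$. With probability at least $3/4$, its error exceeds

$$c\,\delta^{(1-2M)k}L^{-\alpha-1/2}(\log1/\delta)^{-\alpha k}\ge c\,(\log n)^{-\alpha k}\Delta^{\alpha-1/2+2M}n^{-\alpha-1/2}.$$

The last two factors multiply to $R(n,d,k)$. ∎

**Theorem 6.3.** *Fix $\alpha$, $k$, $M\in(0,1/2)$ and $\varepsilon>0$. For all $n\ge2$ and $d\ge k$,*

$$c\,(\log n)^{-\alpha k}R(n,d,k)\le e(n,d,k)\le Cn^\varepsilon R(n,d,k).$$

*The upper bound is attained with scrambled random nets, by plain RQMC if $n<d^k$ and by the pooled-tail estimator if $n\ge d^k$.*

*Proof.* The lower bound is Lemma 6.2. For the upper bound we may assume that $n$ is a power of two. Let $h\in\mathcal H_{d,k}$ depend on $x_u$.

Suppose first that $n\ge d^k$. Then $h\in G_d^\alpha(M,B)$, with $B$ equal to $1$ on the subsets of $u$ and to $0$ elsewhere. Apply Theorem 5.5(I) with $\eta=1/8$, and then Chebyshev's inequality. With probability at least $3/4$, the error is at most $Cn^{-r}d^{k\gamma(r-1+2M)}$. The estimator does not depend on $u$. Take $r$ close to $\alpha+1/2$ and $\gamma$ close to $1$, and use $d^k\le n$.

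Now let $n<d^k$, and average $h\circ\Phi^{-1}$ without weights or interlacing. Partition $(0,1)^u$ into products of the intervals $[2^{-t-1},2^{-t})$, $t\ge1$, and their mirror images. By (2.1), the restriction of the integrand to a box of volume $V$ is an atom for $\alpha=1$, with amplitude $CV^{-2M}$. Lemmas 5.3 and 2.1(i), with $r=\theta=1$, bound its mean absolute error by $CV^{-2M}/n$.

Put $V_0=n^{-1-\varepsilon}$. The boxes with $V\ge V_0$ contribute a mean absolute error of at most

$$C(\log n)^kV_0^{-2M}/n\le Cn^{-1+2M+\varepsilon}.$$

The remaining boxes have total volume at most $CV_0(\log n)^k$, so they contain no sample point with probability tending to one. Their contribution to the integral is at most $CV_0^{1-2M}(\log n)^k$. Markov's inequality gives the claim for large $n$. For bounded $n$ it follows from $\mathbb E|h(W)|\le C$. ∎

**Remark 6.4.** Up to factors $n^\varepsilon$, no importance sampler improves on plain RQMC for this class until $n$ reaches $d^k$. After that, the best gain is $(n/d^k)^{\alpha-1/2+2M}$. In contrast, the RMSE barrier of Theorem 4.3 holds for functions of one variable until $n$ is exponential in $d$. Lemma 6.2 uses both unbiasedness and nonnegativity, and says nothing about biased or signed rules.

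## 7. Conclusion

The acceleration of RQMC by importance sampling can be made independent of the dimension when the derivative bounds decay at a sufficient polynomial rate. Componentwise proposals with monotone tails cannot achieve this with scrambled points, while pooling the tail events achieves it with weights at most two. For functions of $k$ unknown coordinates, the resulting error is the best possible for an importance sampler once $n\ge d^k$, up to a factor $n^\varepsilon$.

We do not claim that the decay conditions in Corollary 5.6 are sharp; the general theory of such conditions is developed in [13]. The constants have not been optimized, and the method has not been tested numerically.
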